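# The Exact Worst-Case Bandwidth of Optimal Control in Multi-Terminal HVDC Systems with Inductive Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for multi-terminal HVDC (MTDC) systems should share current at minimal cost while regulating a weighted average voltage. We determine up to which load frequency both tasks can be performed on every linear grid with grounded capacitors and line time constants at most $\tau$. For positive cost and voltage weights, the answer is an explicit frequency $\omega^*$ that depends only on $\tau$ and on a bound $\kappa$ for the mismatch between the weights. It behaves like $\pi/(\tau\ln\kappa)$ as $\kappa\to1$. If the load contains finitely many known frequencies below $\omega^*$, a distributed controller achieves both objectives over any connected communication graph, once one gain is below a grid-dependent bound. For each frequency above $\omega^*$, there are a grid and weights of mismatch at most $\kappa$ for which no control input succeeds. Both results follow from a sharp, size-independent phase bound for reciprocal transformerless networks whose branch admittances lie in prescribed sectors.

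## I. Introduction

When the load of a DC grid changes, the converters must decide how to divide the extra current and at which level to hold the voltages. Andreasson, Dimarogonas, Sandberg and Johansson [1] posed this as the minimization of two quadratic costs, with weights $f_j$ on the currents and $g_j$ on the voltage deviations. They gave distributed controllers for resistive lines and constant loads. Their stability conditions involve products of Laplacians, and suggest slow controllers whose communication graph copies the grid.

Much of the later work ties the two sets of weights together. The controllers in [2]–[4] admit inductive lines and arbitrary connected communication graphs, but weight each voltage by the current share of its converter, so that $f_jg_j$ is constant. In [5] the plain average is regulated, assuming equal shares or a commutation relation between the two Laplacians. A passivity-based design for average voltage regulation with RLC lines is given in [6]. These results are sufficient conditions for particular controllers. They do not tell whether choosing $f$ and $g$ independently has a cost that every controller must pay.

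This paper shows that it has, and computes the cost exactly in the worst case. Define the *mismatch* of the weights as
$$\frac{\max_j f_jg_j}{\min_j f_jg_j}.$$
For mismatch at most $\kappa$ and line time constants at most $\tau$, we find a frequency $\omega^*$ with two properties.

- Loads with finitely many known frequencies below $\omega^*$ can be followed on every grid by a distributed controller (Theorem 8). The currents needed are bounded independently of the grid (Corollary 9).
- At every frequency above $\omega^*$, some grid and some such weights defeat all controllers, including centralized and nonlinear ones that know the load (Theorem 7).

The underlying result, Theorem 4, belongs to circuit theory. It is classical that a driving-point admittance lies in any convex sector containing the branch admittances; see [7] for the modern theory of matrix phases. Theorem 4 gives the exact widening of this sector when input and output weights differ. Bounds on the branch angles are essential, since without them the network structure imposes essentially nothing beyond reciprocity and passivity [8].

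For resistive lines, the closest matrix problem is the stability of an M-matrix under a nonnegative rank-one perturbation [9], [10]. With inductances, the admittance matrix is complex and that theory does not apply. Our proof tests Kirchhoff's law against a nonlinear function of the voltages. This idea is familiar from multiplier theory [11] and from elliptic operators with complex coefficients [12], and the test maps are relatives of the $\delta$-monotone maps in [13]. Planar geometry is used in a similar spirit in [14] to bound eigenvalues of Markov generators. The controller combines Controller III of [1] with low-gain internal models [15], [16]. The new ingredients are the extremal test map and the networks that show it to be optimal.

Sections II and III fix the notation and the problem. The phase theorem is proved in Section IV. Section V derives the bandwidth limit, and Section VI presents the controller. Numerical values and conclusions follow in Sections VII and VIII.

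## II. Notation

The imaginary unit is $i$, and buses are indexed by $j$ and $l$. The vector of $n$ ones is $1_n$. Inequalities between vectors hold entrywise. We write
$$S[a,b]=\{re^{i\theta}: r\ge0,\ a\le\theta\le b\}.$$
A map $T$ defined on a sector is *homogeneous* if $T(rz)=rT(z)$ for $r\ge0$. Where $T$ is differentiable in the real sense, its *slopes* are the complex numbers $DT(z)[d]/d$, $d\neq0$. In particular, $T(z)/z$ is a slope of a homogeneous map.

## III. Model and problem setup

Consider $n\ge2$ buses joined by a connected undirected graph of lines, with dynamics
$$C_j\dot V_j=-\sum_l I_{jl}+I^{\rm inj}_j+u_j,\qquad R_{jl}\big(\tau_{jl}\dot I_{jl}+I_{jl}\big)=V_j-V_l. \tag{1}$$
Here $u_j$ is the controlled current, $C_j>0$ and $R_{jl}>0$. Fix $\tau>0$. We call (1) a *$\tau$-grid* if $0\le\tau_{jl}\le\tau$ on every line. The size, topology, capacitances and resistances are otherwise arbitrary. The model of [1] is the case $\tau_{jl}=0$.

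The load is a real trigonometric sum
$$I^{\rm inj}(t)=\sum_{\nu=-p}^{p}d_\nu e^{i\omega_\nu t},\qquad 0=\omega_0<\omega_1<\dots<\omega_p,\quad \omega_{-\nu}=-\omega_\nu, \tag{2}$$
with unknown amplitudes. Let $f_j,g_j>0$, and put $v=V-V^{\rm nom}$ for a constant vector $V^{\rm nom}$.

**Objective 1.** The signals $V$ and $u$ are bounded, and as $t\to\infty$,
$$f_ju_j-f_lu_l\to0\quad\text{for all }j,l,\qquad\qquad g^Tv\to0 .$$

*Remark 1.* The first condition says that the total current is divided so as to minimize $\sum f_ju_j^2$. The second says that no common voltage shift reduces $\sum g_jv_j^2$. At an equilibrium these are the optimality conditions of [1].

Set $k_j=1/f_j$. Scaling $f$ or $g$ does not affect the objective, so we may assume $1_n^Tg=1$ and $\min_jf_jg_j=1$. Mismatch at most $\kappa$ then means
$$k\le g\le\kappa k. \tag{3}$$
The admittance matrix of (1) is given by
$$(YV)_j=y_jV_j+\sum_l y_{jl}(V_j-V_l), \tag{4}$$
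with $y_j=sC_j$ and $y_{jl}=1/(R_{jl}(1+s\tau_{jl}))$. Optimally shared currents are multiples of $k$. They act on the average voltage through
$$P=g^TY^{-1}k .$$

## IV. General properties of networks with bounded branch angles

In this section $Y$ is any matrix of the form (4), with complex series admittances $y_{jl}=y_{lj}$ and nonzero shunt admittances $y_j$. The weights satisfy (3), but we only require $k\ge0$ and $k\ne0$.

For $\vartheta,\eta>0$ with $\vartheta+\eta<\pi$, define
$$M(\vartheta,\eta)=\min_{\eta<\Delta\le\pi}\ q^2e^{2\Delta\cot(\vartheta/2)},\qquad q=\frac{\sin\frac{\Delta+\eta}{2}}{\sin\frac{\Delta-\eta}{2}}. \tag{5}$$
In Lemmas 1–3 we write $b=\vartheta/2$, and $\Delta$ and $q$ denote the values at the minimum.

**Lemma 1.** *The minimizer satisfies $\eta<\Delta<\eta+\vartheta$ and*
$$\cos\Delta=\cos\eta-\tan b\,\sin\eta=\cos(\eta+\vartheta)+\tan b\,\sin(\eta+\vartheta). \tag{6}$$
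*The function $M$ is continuous and strictly decreasing in $\vartheta$. As $\eta$ runs through $(0,\pi-\vartheta)$, it increases strictly from $1$ to $e^{2\pi\cot b}$.*

*Proof.* The logarithmic derivative in $\Delta$ of the expression in (5) is
$$2\cot b-\frac{2\sin\eta}{\cos\eta-\cos\Delta}.$$
It is increasing, and vanishes when the first equality in (6) holds. Both right-hand expressions in (6) equal $\cos(\eta+b)/\cos b$. They lie strictly between $\cos(\eta+\vartheta)$ and $\cos\eta$, which locates $\Delta$ and gives continuity.

For fixed $\Delta<\pi$, the expression in (5) is strictly decreasing in $\vartheta$ and strictly increasing in $\eta$. This gives the monotonicity. The limit as $\eta\to0$ follows by testing $\Delta=\sqrt\eta$. As $\eta\to\pi-\vartheta$, (6) gives $\Delta\to\pi$ and $q\to1$. ∎

The next lemma provides a map that passes from $z$ to a larger multiple of $z$ while its slopes stay in a sector.

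**Lemma 2.** *Let $1\le\mu\le M(\vartheta,\eta)$. There is a continuous, homogeneous, piecewise smooth map $T$ on $S[-\Delta,\Delta]$, equal to $z$ on the ray $\arg z=-\Delta$ and to $\mu z$ on the ray $\arg z=\Delta$, such that*

1. *all slopes of $T$ lie in $S[\eta+\vartheta-\pi,\eta]$;*
2. *$T(z)/z\in S[0,\eta]$;*
3. *$\operatorname{Im}T(z)\ge\max\{\operatorname{Im}z,\ \mu\operatorname{Im}z\}$.*

*Proof.* It suffices to treat $\mu=M$, since smaller values are obtained by convex combination with the identity. Put $\theta_1=-(\Delta+\eta)/2$ and $\theta_2=(\Delta-\eta)/2$. By (6), for both $\chi=\eta$ and $\chi=\eta+\vartheta$,
$$\frac{1-\cos(\chi\mp\Delta)}{\sin\chi}=\frac{\sin(\eta+b)}{\cos b}\mp\sin\Delta=:\frac{2}{\lambda_\pm}>0 .$$
With $\theta=\arg z$, define
$$T(z)=\begin{cases}
z+\lambda_+\operatorname{Im}(e^{i\Delta}z), & -\Delta\le\theta\le\theta_1,\\[2pt]
q\,e^{i\eta}e^{2(\theta-\theta_1)\cot b}\,z, & \theta_1\le\theta\le\theta_2,\\[2pt]
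M\big(z+\lambda_-\operatorname{Im}(e^{-i\Delta}z)\big), & \theta_2\le\theta\le\Delta .
\end{cases}$$

*Property 1.* The sector in question consists of the $w$ with $\operatorname{Im}(e^{-i\chi}w)\le0$ for both values of $\chi$. In the direction $e^{i\psi}$, the outer pieces have slopes $w_+$ and $Mw_-$, where $w_\pm=1+\lambda_\pm\sin(\psi\pm\Delta)e^{-i\psi}$. The definition of $\lambda_\pm$ gives
$$\operatorname{Im}(e^{-i\chi}w_\pm)=\tfrac12\lambda_\pm\big(\cos(2\psi+\chi\pm\Delta)-1\big)\le0. \tag{7}$$
In the direction $e^{i\psi}z$, the slope of the middle piece is a positive multiple of $w=e^{i\eta}(1+2\cot b\,\sin\psi\,e^{-i\psi})$. For the two values of $\chi$, $\operatorname{Im}(e^{-i\chi}w)$ equals $-2\cot b\,\sin^2\psi$ and $-2\cot b\,\sin^2(\psi+b)$, respectively.

*Continuity.* For $\chi=\eta$, (7) vanishes at $\psi=\theta_1$ with the upper sign and at $\psi=\theta_2$ with the lower sign. On these rays the outer pieces therefore equal $re^{i\eta}z$ with $r$ real. Their imaginary parts are $\operatorname{Im}z$ and $M\operatorname{Im}z$, which forces $r=q$ and $r=M/q$. Since $\theta_2-\theta_1=\Delta$, these values agree with the middle piece by (5).

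*Property 2.* This is clear on the middle piece. On the outer pieces, $\operatorname{Im}(T(z)/z)$ is a positive multiple of $-\sin(\theta\pm\Delta)\sin\theta\ge0$. Now use property 1.

*Property 3.* Equality holds on the outer pieces. On the middle piece let $F(\theta)=\operatorname{Im}T(e^{i\theta})$, which has the sign of $\sin(\theta+\eta)$. On $[-\eta,0]$ we have $F\ge0\ge\sin\theta$. On $[\theta_1,-\eta)$ and on $(0,\theta_2]$, the ratio $F/\sin\theta$ is positive and $\eta<|2\theta+\eta|\le\Delta$. Hence, by (6),
$$\frac{d}{d\theta}\ln\frac{F(\theta)}{\sin\theta}=2\cot b-\frac{2\sin\eta}{\cos\eta-\cos(2\theta+\eta)}\le0 .$$
The ratio equals $1$ at $\theta_1$ and $M$ at $\theta_2$. So it is at most $1$ on the first interval, where $\sin\theta<0$, and at least $M$ on the second, where $\sin\theta>0$. ∎

The constant $M$ is approached by uniform ladders with an extra shunt at each end.

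**Lemma 3.** *There is a sequence of path networks, with series admittances of argument $0$, shunt admittances of argument $\vartheta$, and weights $k\le g\le M(\vartheta,\eta)k$, along which $P$ converges to a positive multiple of $e^{-i(\vartheta+\eta)}$.*

*Proof.* Let $\xi=\Delta(\cot b+i)=|\xi|e^{ib}$. Take nodes $0,\dots,N$, series admittances $N/|\xi|$, and interior shunts $|\xi|e^{i\vartheta}/N$. Let $J_j$ be the current from node $j$ to node $j+1$. Without interior injections,
$$V_{j+1}=V_j-\frac{|\xi|}{N}J_j,\qquad J_{j+1}=J_j-\frac{|\xi|e^{i\vartheta}}{N}V_{j+1}.$$
The step matrix is $I+A/N+O(N^{-2})$, where $A$ has the eigenvector $(1,e^{ib})$ with eigenvalue $-\xi$. Starting from $(V_0,J_0)=(1,e^{ib})$, we get $V_N\to e^{-\xi}$ and $J_{N-1}\to e^{ib}e^{-\xi}$.

Give the end nodes shunts $c_0e^{i\vartheta}$ and $c_1e^{i\vartheta}$. In the limit, the currents injected there are
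$$e^{ib}+c_0e^{i\vartheta}\qquad\text{and}\qquad e^{-\xi}\big(-e^{ib}+c_1e^{i\vartheta}\big).$$
As $c_0$ and $c_1$ range over $(0,\infty)$, the argument of the first current ranges over $(b,\vartheta)$, and that of the bracket over $(\vartheta,\pi+b)$. By Lemma 1, these intervals contain $\vartheta-\frac{\Delta-\eta}2$ and $\vartheta+\frac{\Delta+\eta}2$, respectively. For large $N$ we can therefore choose $c_0,c_1>0$ so that both currents have argument exactly $\vartheta-\frac{\Delta-\eta}2$.

Let $k_0$ and $k_N$ be their moduli. Taking components orthogonal to $e^{i\vartheta}$ gives
$$k_0=\frac{\sin b}{\sin\frac{\Delta-\eta}2},\qquad k_N\to \frac{k_0}{q}\,e^{-\Delta\cot b}.$$
Set $g_0=k_0$ and $g_N=Mk_N$, and let all other weights vanish. Rotating the solution so that the injected currents are real, we obtain
$$P\to k_0e^{-i(\vartheta+\eta)}\Big(e^{i\frac{\Delta+\eta}2}+q\,e^{-i\frac{\Delta-\eta}2}\Big).$$
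The last bracket equals $\sin\Delta/\sin\frac{\Delta-\eta}2>0$. ∎

**Theorem 4 (sharp phase bound).** *Let $\beta_1\le\alpha_1<\alpha_2\le\beta_2$ and $\eta_1,\eta_2>0$ satisfy $\beta_2-\beta_1+\eta_1+\eta_2\le\pi$, and put*
$$\mu=\min\{M(\alpha_2-\beta_1,\eta_1),\ M(\beta_2-\alpha_1,\eta_2)\}.$$
*Consider networks of any size with series admittances in $S[\alpha_1,\alpha_2]$, nonzero shunt admittances in $S[\beta_1,\beta_2]$, and weights satisfying (3).*

*(a) If $\kappa<\mu$, then $P\ne0$ and*
$$\beta_1-\eta_1<-\arg P<\beta_2+\eta_2 .$$

*(b) If $\kappa>\mu$, this conclusion fails for some path network and some such weights.*

*Proof.* (a) Write $\vartheta_1=\alpha_2-\beta_1$ and $\vartheta_2=\beta_2-\alpha_1$. We may assume $\beta_2-\beta_1+\eta_1+\eta_2=\pi$. Otherwise enlarge either $\eta_1$ or $\eta_2$ until this holds, which does not decrease $\mu$, and intersect the two resulting half planes. After multiplying all admittances by a unit complex number, we may also assume
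$$\beta_1=\eta_1-\tfrac\pi2,\qquad\beta_2=\tfrac\pi2-\eta_2 .$$
Then $\operatorname{Re}Y$ is positive definite, so $Y$ is invertible. We must show that $\operatorname{Re}P>0$.

Let $T_r$ and $\Delta_r$ be given by Lemma 2 for $(\vartheta_r,\eta_r,\mu)$, $r=1,2$. With $\beta=(\beta_2-\beta_1)/2\ge\vartheta_r/2$, equation (6) gives
$$\cos\Delta_r\ge\frac{\cos(\eta_r+\beta)}{\cos\beta}.$$
The two right-hand sides sum to zero, so $\Delta_1+\Delta_2\le\pi$. We can thus define a continuous homogeneous map of the whole plane by
$$\Psi(z)=\begin{cases}
z, & z\in S[-\frac\pi2+\Delta_2,\ \frac\pi2-\Delta_1],\\[2pt]
iT_1(-iz), & z\in S[\frac\pi2-\Delta_1,\ \frac\pi2+\Delta_1],\\[2pt]
\mu z, & z\in S[\frac\pi2+\Delta_1,\ \frac{3\pi}2-\Delta_2],\\[2pt]
\overline{iT_2(-i\bar z)}, & z\in S[-\frac\pi2-\Delta_2,\ -\frac\pi2+\Delta_2].
\end{cases}$$

By property 1, every slope of $\Psi$ lies in $S[\alpha_2-\frac\pi2,\beta_1+\frac\pi2]$ or in $S[\beta_2-\frac\pi2,\alpha_1+\frac\pi2]$. Both are contained in the closed convex cone $S[\alpha_2-\frac\pi2,\alpha_1+\frac\pi2]$. Along a generic segment, a difference quotient is an average of slopes. By continuity, all difference quotients of $\Psi$ therefore lie in this cone. Each of them makes an angle of at most $\pi/2$ with every series admittance.

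By property 2, $\Psi(z)/z\in S[\beta_2-\frac\pi2,\beta_1+\frac\pi2]$. So it makes an angle of at most $\pi/2$ with every shunt admittance.

For $V=Y^{-1}k$, it follows that every term on the right of
$$\sum_jk_j\operatorname{Re}\Psi(V_j)=\sum_j\operatorname{Re}\Big(y_jV_j\overline{\Psi(V_j)}\Big)+\sum_{j<l}\operatorname{Re}\Big(y_{jl}(V_j-V_l)\overline{\big(\Psi(V_j)-\Psi(V_l)\big)}\Big)$$
is nonnegative. Property 3 gives $\operatorname{Re}\Psi(z)\le\min\{\operatorname{Re}z,\mu\operatorname{Re}z\}$. With $X_\pm=\sum_jk_j\max\{\pm\operatorname{Re}V_j,0\}$, we conclude that
$$X_+\ge\mu X_- . \tag{8}$$
Moreover, $X_+-X_-=\operatorname{Re}(k^TY^{-1}k)=\operatorname{Re}(V^*YV)>0$. By (3) and (8),
$$\operatorname{Re}P\ge X_+-\kappa X_-\ge\frac{\mu-\kappa}{\mu-1}\operatorname{Re}(k^TY^{-1}k)>0. \tag{9}$$

(b) Choose $r$ with $M(\vartheta_r,\eta_r)<\kappa$, and $\eta$ slightly above $\eta_r$ with $M(\vartheta_r,\eta)<\kappa$. Apply Lemma 3 to $(\vartheta_r,\eta)$. If $r=2$, multiply the admittances by $e^{i\alpha_1}$, so that $-\arg P\to\beta_2+\eta$. If $r=1$, conjugate them and multiply by $e^{i\alpha_2}$, so that $-\arg P\to\beta_1-\eta$. ∎

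*Remark 2.* Inequality (8) limits circulating power. If such a passive network is driven by in-phase current sources, the sources acting as sinks absorb at most the fraction $1/\mu$ of the active power delivered by the others.

*Remark 3.* If series and shunt admittances range over the same sector, of aperture $\vartheta$, take $\eta_1=\eta_2=(\pi-\vartheta)/2$. Then $\Delta=\pi/2$, and $P\neq0$ whenever
$$\kappa<\cot^2(\vartheta/4)\,e^{\pi\cot(\vartheta/2)} .$$
For RC networks that may contain series capacitors, this bound is $(3+2\sqrt2)e^\pi\approx134.9$. No such bound holds with ideal transformers, since $Y$ can then be any real positive definite matrix.

## V. Limits of MTDC control

For $\omega>0$ let $\varphi=\arctan(\omega\tau)$. By Lemma 1, the equation
$$M\big(\tfrac\pi2+\varphi,\ \eta\big)=M\big(\varphi,\ \tfrac\pi2-\varphi-\eta\big) \tag{10}$$
has a unique solution $\eta^*(\omega)\in(0,\frac\pi2-\varphi)$, because the left side increases from $1$ and the right side decreases to $1$. Denote the common value by $\kappa^*(\omega)$.

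**Lemma 5.** *The function $\kappa^*$ is continuous and decreases strictly from $e^{2\pi}$ to $1$. Moreover, $\omega\tau\ln\kappa^*(\omega)\to\pi$ as $\omega\to\infty$.*

*Proof.* The value $\kappa^*$ is the maximum over $\eta$ of the smaller side of (10). Both sides are continuous and strictly decreasing in $\varphi$, which gives continuity and monotonicity. Put $\delta=\frac\pi2-\varphi$. Lemma 1 gives
$$\ln\kappa^*<2\pi\tan(\delta/2).$$
For lower bounds we use $\ln M\ge2\Delta\cot(\vartheta/2)$.

As $\varphi\to0$ with $\eta<\pi/2$ fixed, the right side of (10) tends to infinity and the left side to $M(\frac\pi2,\eta)$. Letting $\eta\to\pi/2$ yields the limit $e^{2\pi}$.

As $\delta\to0$, take $\eta=(1-t)\delta$ with $0<t<1$ fixed. By (6), the left side has $\cos\Delta\to2t-1$, and the right side has $\Delta\sim\sqrt{2t\delta}$. Hence $\liminf\delta^{-1}\ln\kappa^*\ge\arccos(2t-1)$. Let $t\to0$ and note that $\delta\sim1/(\omega\tau)$. ∎

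For $1<\kappa<e^{2\pi}$, define the *bandwidth limit* $\omega^*$ by
$$\kappa^*(\omega^*)=\kappa .$$
Set $\omega^*=\infty$ for $\kappa=1$, and $\omega^*=0$ for $\kappa\ge e^{2\pi}$. Lemma 5 gives $\omega^*\sim\pi/(\tau\ln\kappa)$ as $\kappa\to1$.

**Theorem 6.** *(a) Let $0<\omega<\omega^*$. For every $\tau$-grid and all weights of mismatch at most $\kappa$,*
$$\operatorname{Re}\big(e^{i\eta^*(\omega)}P(i\omega)\big)>0,$$
*and $P$ has no zero with $\operatorname{Re}s\ge0$ and $0<|s|\le\omega$.*

*(b) Let $\omega>\omega^*$. There are a $\tau$-grid and positive weights of mismatch at most $\kappa$ with $P(i\omega)=0$.*

*Proof.* (a) By conjugation, it suffices to consider $s$ in the closed first quadrant. For $0<|s|\le\omega$, the line admittances lie in $S[-\varphi,0]$ and the shunts in $S[-\varphi,\frac\pi2]$. Apply Theorem 4(a) with $\eta_2=\eta^*$ and $\eta_1=\frac\pi2-\varphi-\eta^*$, for which $\mu=\kappa^*(\omega)>\kappa$.

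(b) Now $\kappa>\kappa^*(\omega)$. Choose $\eta_1$ and $\eta_2$ slightly larger than in (a). We can keep both below $\frac\pi2-\varphi$, and keep $M(\varphi,\eta_1)$ and $M(\frac\pi2+\varphi,\eta_2)$ below $\kappa$. Take three disjoint networks, the first two from Lemma 3 as in the proof of Theorem 4(b):

1. a ladder of resistors with shunts of argument $-\varphi$, for which $-\arg P_1$ is close to $-\varphi-\eta_1$;
2. a ladder of lines with time constant $\tau$ and shunt capacitors, for which $-\arg P_2$ is close to $\frac\pi2+\eta_2$;
3. a single capacitor with $k=g=1$, for which $-\arg P_3=\frac\pi2$.

All three angular gaps between $P_1,P_2,P_3$ are smaller than $\pi$, so a positive combination of them vanishes. Multiplying both $k$ and $g$ on network $r$ by $c>0$ multiplies $P_r$ by $c^2$. We may therefore assume $P_1+P_2+P_3=0$.

To obtain a $\tau$-grid with positive weights, make the following changes for a small $\delta>0$.

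- Add a bus with capacitance $1/\delta$.
- Replace each shunt of network 1 by a line of time constant $\tau$ and the same admittance, leading to the new bus. Give each bus of network 1 the capacitance $\delta$.
- Join networks 2 and 3 to the new bus by resistive lines of conductance $\delta$.
- Set $k_j=g_j=\delta$ at the new bus and wherever the weights were zero.

Eliminate the new bus, whose diagonal entry has order $1/\delta$. As $\delta\to0$, the remaining equations converge to the nonsingular equations of the disjoint union, and the voltage of the new bus tends to zero. Count that bus as part of network 3. The partial sums $\tilde P_r=\sum g_jV_j$ over the three networks then converge to $P_r$.

Since $P_1$ and $P_2$ are linearly independent over the reals, there are $t_1,t_2\to1$ with $t_1\tilde P_1+t_2\tilde P_2+\tilde P_3=0$. Multiply $g$ by $t_r$ on network $r=1,2$. Then $P(i\omega)=0$, and the mismatch is below $\kappa$ for small $\delta$. ∎

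Such a zero restricts every control input, however it is generated.

**Theorem 7.** *Let $\omega>\omega^*$. There are a $\tau$-grid, positive weights of mismatch at most $\kappa$, and $d\in\mathbb R^n$ such that no input achieves Objective 1 for the load $d\cos\omega t$, from any initial state.*

*Proof.* Take the grid of Theorem 6(b) and put $\ell=Y(i\omega)^{-1}g\neq0$. Since $Y$ is symmetric, $\ell^TY(i\omega)=g^T$ and $\ell^Tk=0$. Choose $d$ with $\ell^Td\ne0$, and suppose that Objective 1 holds. Then $u=f_1u_1k+o(1)$, so the bounded signal
$$e=g^Tv-\ell^Tu$$
tends to zero. Denoting Laplace transforms by hats, we have
$$Y(s)\hat V(s)=\hat u(s)+\frac{s}{s^2+\omega^2}\,d+r(s),$$
where $r$ accounts for the initial state and is bounded near $i\omega$. Put $s=\sigma+i\omega$, multiply by $\sigma\ell^T$, and let $\sigma\downarrow0$. Since $\sigma\hat V$ is bounded and $\ell^TY(s)=g^T+O(\sigma)$, we get $\sigma\hat e(s)\to\ell^Td/2\neq0$. But $e\to0$ implies $\sigma\hat e(s)\to0$, a contradiction. ∎

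*Remark 4.* The same zero limits the response to the load steps considered in [1]. Suppose that a step $d$ hits this grid at an optimal equilibrium, that $u$ is bounded, and that $V$ converges. The same computation, without the factor $\sigma$, gives $\hat e(s)\to\ell^Td/(i\omega)$. Hence every such controller incurs $\int_0^\infty|e|\,dt\ge|\ell^Td|/\omega$.

## VI. Distributed MTDC control

Let $\mathcal L_c$ be the weighted Laplacian of any connected undirected communication graph. Put $N=\operatorname{diag}(g)^{-1}\mathcal L_c$ and $K=\operatorname{diag}(k)$. For $\nu=-p,\dots,p$, consider the controller
$$\begin{aligned}
u&=w+\varepsilon Kz,\qquad w=-v+\sum_\nu x^1_\nu,\qquad z=-v+\sum_\nu\big(x^2_\nu+x^3_\nu\big),\\
\dot x^1_\nu&=i\omega_\nu x^1_\nu-w,\\
\dot x^2_\nu&=i\omega_\nu x^2_\nu-Nz,\\
\dot x^3_\nu&=i\omega_\nu x^3_\nu-Nx^3_\nu-a_\nu v,
\end{aligned}\tag{11}$$
with gains
$$a_0=\varepsilon,\qquad a_\nu=\overline{a_{-\nu}}=\frac{\omega_\nu}{2p+1}\,e^{i\eta^*(\omega_\nu)}\quad(\nu\ge1).$$
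States with opposite indices are complex conjugates, so the controller has a real implementation. Each bus measures its own voltage and communicates only with its neighbors.

The term $w$ is a local droop with notches at the load frequencies. The states $x^2$ enforce optimal sharing, and the states $x^3$ regulate the average voltage. For $p=0$, the term $\varepsilon Kz$ is a node-weighted form of Controller III in [1].

**Theorem 8.** *Suppose that $\omega_\nu<\omega^*$ for $\nu=1,\dots,p$. For every $\tau$-grid, all positive weights of mismatch at most $\kappa$, and every connected communication graph, there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, the controller (11) achieves Objective 1 with exponential convergence, for all amplitudes in (2) and all initial states.*

*Proof.* The matrix $N$ is diagonalizable. It has a simple eigenvalue $0$ with spectral projection $1_ng^T$, and its other eigenvalues are positive. Since $g^TN=0$, each $g^Tx^2_\nu$ is a constant multiple of $e^{i\omega_\nu t}$. We regard these signals as external inputs, and show that the remaining closed-loop system is exponentially stable.

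Let $\rho(s)=\sum_\nu(s-i\omega_\nu)^{-1}$. Away from its poles, $\operatorname{Re}\rho\ge0$ in the closed right half plane. Hence the polynomial $(1+\lambda\rho)\prod_\nu(s-i\omega_\nu)$ is Hurwitz for every $\lambda>0$. The transfer matrix from $v$ to $-u$ is
$$\frac{I}{1+\rho}+\varepsilon K(I+\rho N)^{-1}\Big(I+\sum_\nu a_\nu\big((s-i\omega_\nu)I+N\big)^{-1}\Big)=\frac{I}{1+\rho}+\varepsilon h\,kg^T+\varepsilon D .$$
Here $h(s)=1+\sum_\nu a_\nu/(s-i\omega_\nu)$. The term $D$ collects the contributions of the positive eigenvalues of $N$. It is affine in $\varepsilon$, analytic in the closed right half plane, and zero at every $i\omega_\nu$.

Put $Y_0=Y+(1+\rho)^{-1}I$. By a Schur complement, the characteristic polynomial is the product of a Hurwitz polynomial independent of $\varepsilon$ and
$$Q_\varepsilon(s)=\det\big(Y_0+\varepsilon D+\varepsilon h\,kg^T\big)\prod_\nu(s-i\omega_\nu).$$

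Consider first $\varepsilon=0$. If $\operatorname{Re}s\ge0$ and $s$ is none of the $i\omega_\nu$, then $\operatorname{Re}Y_0(s)$ is positive definite. For $\nu\neq0$, the matrix $Y_0(i\omega_\nu)=Y(i\omega_\nu)$ is invertible. Finally, $Y_0(0)$ is the Laplacian of the grid, whose adjugate is $m1_n1_n^T$ with $m>0$. Therefore
$$\det Y_0(s)=m\Big(n+\sum_jC_j\Big)s+O(s^2).$$
So the only eigenvalues outside the open left half plane are a simple one at each $i\omega_\nu$, $\nu\ne0$, and a double one at $0$. It remains to follow these for small $\varepsilon>0$.

Near $i\omega_\nu$, $\nu\neq0$, the characteristic equation is
$$(s-i\omega_\nu)\big(1+\varepsilon h\,g^T(Y_0+\varepsilon D)^{-1}k\big)=0 .$$
By the implicit function theorem, its root is
$$s=i\omega_\nu-\varepsilon a_\nu P(i\omega_\nu)+O(\varepsilon^2).$$
This has negative real part for small $\varepsilon$ by Theorem 6(a).

Near $0$ we have $sh(s)=\varepsilon+h_0s+O(s^2)$, where $h_0=1+\sum_{\nu\ne0}ia_\nu/\omega_\nu$ is real and at least $1/(2p+1)$. As $\varepsilon\to0$, the function $\varepsilon^{-2}Q_\varepsilon(\varepsilon\sigma)$ converges locally uniformly to a nonzero multiple of
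$$\Big(n+\sum_jC_j\Big)\sigma^2+(1_n^Tk)(h_0\sigma+1).$$
This quadratic has positive coefficients. By Hurwitz's theorem on limits of analytic functions, both eigenvalues near $0$ move into the open left half plane. This proves stability.

Every solution therefore converges exponentially to a solution that is a trigonometric sum with frequencies $\omega_\nu$. Compare the coefficients of $e^{i\omega_\nu t}$ in the three state equations with index $\nu$. The first two give $w_\nu=0$ and $Nz_\nu=0$, so $u_\nu$ is a multiple of $k$. Multiplying the third by $g^T$ gives $g^Tv_\nu=0$. This is Objective 1. ∎

The threshold $\varepsilon_0$ depends on the grid, but the following bound on the steady-state currents does not.

**Corollary 9.** *In Theorem 8, let $\nu\ge1$. Evaluate $\kappa^*$, $\eta^*$ and $\varphi$ at $\omega_\nu$, and put $\eta_0=\min\{\eta^*,\frac\pi2-\varphi-\eta^*\}$. The steady-state amplitudes satisfy*
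$$\max_jf_j|u_{\nu,j}|\le\frac{\kappa(\kappa^*-1)}{(\kappa^*-\kappa)\sin^2\eta_0}\,\max_jf_j|d_{\nu,j}| .$$

*Proof.* We have $u_\nu=ck$ with $c=-g^TY^{-1}d_\nu/P$. Write $e^{-i\eta^*}Y(i\omega_\nu)=A^{1/2}(I+iB)A^{1/2}$, where $A$ is its real part. The rotated admittances have arguments of modulus at most $\frac\pi2-\eta_0$. Hence $B$ is real symmetric with $\|B\|\le\cot\eta_0$. Also, $A$ is positive definite with nonpositive off-diagonal entries, so $A^{-1}$ is entrywise nonnegative.

Let $\delta=\max_jf_j|d_{\nu,j}|$. The Cauchy–Schwarz inequality and (3) give
$$|g^TY^{-1}d_\nu|\le\kappa\,\delta\,k^TA^{-1}k .$$
Since $\operatorname{Re}(I+iB)^{-1}=(I+B^2)^{-1}$, inequality (9) gives
$$|P|\ge\frac{\kappa^*-\kappa}{\kappa^*-1}\,\sin^2\eta_0\;k^TA^{-1}k .$$
Dividing the two bounds proves the claim. ∎

## VII. Numerical values

Solving (10) with the help of (6) gives the following rounded values.

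| $\omega\tau$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa^*(\omega)$ | 46.0 | 12.9 | 4.33 | 1.86 | 1.37 |

Suppose that the plain average voltage is regulated, that current is shared in proportion to converter ratings, and that the ratings differ by a factor of at most $4.33$. For $\tau=20$ ms, the limit is about $100$ rad/s, whatever the number of buses.

## VIII. Discussion and Conclusions

Choosing the voltage weights independently of the current costs restricts how fast a load can be followed on the worst grid. The restriction disappears exactly when $f_jg_j$ is constant. This explains the choice of weights in [2]–[4] without reference to any controller or Lyapunov function. For mismatch at most $\kappa>1$, the limit is $\omega^*$. Below it, any connected communication graph suffices. Above it, centralization does not help.

Several restrictions should be kept in mind.

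- The limit is exact over all $\tau$-grids and all weights of mismatch at most $\kappa$. A particular grid, a fixed number of buses or fixed weights may allow more. The case $\omega=\omega^*$ is not decided here.
- The controller needs the load frequencies, and its transients may be slow because $\varepsilon$ is small.
- Mutual inductances, converter dynamics, constant-power loads and communication delays are not modelled.

A natural next problem is to find the exact limit for a given pair of weight vectors.
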